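# The Worst-Case Bias of Plug-in Mutual Information Estimation with Nearly Correct Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

The InfoNCE-anchor plug-in estimator of mutual information (MI) is consistent when its critic class contains the true log density ratio. We ask what remains when the class only contains a critic within $\epsilon\in(0,1]$ of it in supremum norm. We study population minimizers, in the worst case over such classes and over distributions with density ratio at most $M$. With $K$ negatives and anchor weight $\nu\ge1$, the bias of InfoNCE-anchor is of order $\epsilon^2\Theta+\epsilon\sqrt\Theta$, where $\Theta=\max\{K,M,\nu\}/\nu$. We then optimize over all continuously differentiable, consistent objectives with one positive, $K$ negatives, and normalized gradient variance at most $V\ge1$. As $M/(KV)\to\infty$, the least possible bias is $(1+o(1))\,\Gamma(\epsilon(M/KV)^{1/4})$ for an explicit function $\Gamma$, and a simple binary scoring rule attains it. For fixed $\epsilon$ and $V$ this is $\log(M/K)$ to leading order, which plain InfoNCE already achieves. Finally, without the bounds $M$ and $\epsilon$, we construct distributions with arbitrarily small MI on which the InfoNCE-anchor estimate diverges for all near-optimal inner-product critics, at widths ranging from polynomial to subexponential.

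## 1 Introduction

Variational estimators of mutual information face a well-known dilemma. InfoNCE (van den Oord et al., 2018) is stable but cannot exceed $\log K$. Tight bounds such as NWJ (Nguyen et al., 2010) have variance exponential in the MI (Song & Ermon, 2020). Plug-in estimators (Tsai et al., 2020; Letizia et al., 2024) appear to avoid both problems: they train a density ratio with a stable loss and then average its logarithm. Ryu et al. (2025) make InfoNCE usable in this way by adding an *anchor* class, and extend the construction to proper scoring rules. Their consistency theorem assumes that the critic class contains the true ratio. Their experiments favor the log score and a large $K$.

In this paper, we determine how far that guarantee extends to classes that are only approximately correct. We first find the worst-case bias of InfoNCE-anchor up to a constant factor (Theorem 2). At the default $\nu=1$ and a fixed approximation error, it is linear in the ratio bound $M$, hence exponential in the largest possible MI. It is also linear in $K$, even for distributions carrying at most one bit.

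We next ask whether another objective can do better. Under a budget on gradient variance, we find the asymptotically exact minimax bias (Theorem 3). The optimal loss follows NWJ up to a threshold and the exponential loss beyond it. It reduces the dependence on $M$ from linear to logarithmic, but no objective within the budget removes the logarithm.

We then show that these effects persist in convex classes with a learned offset (Proposition 4). We also show that InfoNCE-anchor can overestimate without bound when the embeddings are learned freely (Theorem 5). Proofs are deferred to Appendix A. We use natural logarithms.

## 2 Preliminaries

### 2.1 Plug-in Estimators and Their Worst-Case Bias

For a joint distribution $p(x,y)$, write
$$r^*=\frac{p(x,y)}{p(x)p(y)},\qquad c^*=\log r^*,\qquad I=\mathbb E_p[c^*].$$
For $M\ge2$, let $\mathcal P_M$ consist of the distributions with $c^*$ bounded and $r^*\le M$. These satisfy $I\le\log M$. A *critic* is a bounded measurable function $c(x,y)$, and its *plug-in estimate* is $\hat I(c)=\mathbb E_p[c]$.

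Draw a positive pair $(x_0,y)\sim p$ and independent negatives $x_1,\dots,x_K\sim p(x)$. An *objective* is a $C^1$ function $\phi\colon\mathbb R^{K+1}\to\mathbb R$. Its loss and excess loss are
$$\mathcal L(c)=\mathbb E\,\phi\bigl(c(x_0,y),\dots,c(x_K,y)\bigr),\qquad \mathcal E(c)=\mathcal L(c)-\mathcal L(c^*).$$

Throughout, $0<\epsilon\le1$. A class $\mathcal F$ is *$\epsilon$-accurate* if some $\tilde c\in\mathcal F$ has $\|\tilde c-c^*\|_\infty\le\epsilon$. We define
$$\mathsf{Bias}(\phi)=\sup|\hat I(\hat c)-I|,$$
where the supremum is over $p\in\mathcal P_M$, $\epsilon$-accurate classes $\mathcal F$, and minimizers $\hat c$ of $\mathcal L$ over $\mathcal F$. This quantity involves no sampling or optimization error. The class $\{c^*+\epsilon\}$ shows that it is at least $\epsilon$.

**A baseline.** The supremum of the InfoNCE bound over an $\epsilon$-accurate class lies in
$$[\,I-\log(1+M/K)-2\epsilon,\ I\,].\tag{1}$$
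The upper end is standard (Poole et al., 2019). For the lower end, Jensen's inequality shows that the value at $c^*$ is at least $\mathbb E_p\log\frac{Kr^*}{r^*+K-1}$. Replacing $c^*$ by $\tilde c$ costs at most $2\epsilon$.

**Notation.** Let $\omega(t)=|t|-1+e^{-|t|}$, which behaves like $t^2/2$ near zero. For independent fair signs $\xi_j$, let
$$\mathcal E_{\rm ind}(u,\beta)=\mathbb E\,\phi(u\xi_0+\beta,\dots,u\xi_K+\beta)-\phi(0,\dots,0).$$
This is the excess loss on an independent pair of a critic with noise level $u$ and offset $\beta$.

### 2.2 Dissecting the InfoNCE-anchor Estimator

Up to the factor $K/(K+\nu)$, the objective of Ryu et al. (2025, Section 3.1) is
$$\phi_{K;\nu}(s)=\log\Bigl(\nu+\sum_{j=0}^{K-1}e^{s_j}\Bigr)-s_0+\frac\nu K\log\Bigl(1+\frac1\nu\sum_{j=1}^Ke^{s_j}\Bigr).$$
We assume $K\ge1$ and $\nu\ge1$. We begin with a quantitative form of its Fisher consistency. Define
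$$F_\theta(t)=\int_0^t\frac{e^s-1}{1+\theta e^s}\,ds .$$

**Lemma 1.** *For $\phi_{K;\nu}$, every critic $c=c^*+h$ satisfies*
$$\mathbb E_p\Bigl[\frac{\nu\,\omega(h)}{\nu+r^*+K-1}\Bigr]\le\mathbb E_p\bigl[F_{(r^*+K-1)/\nu}(h)\bigr]\le\mathcal E(c)\le\mathbb E_p[e^h-1-h].$$
*Moreover, $\mathcal E_{\rm ind}(u,\beta)\ge\omega(u)/2$ for all $u,\beta$.*

**Theorem 2.** *Let $\Theta=\max\{K,M,\nu\}/\nu$ and $\zeta=\epsilon^2\Theta$. Then*
$$\tfrac16\max\{\zeta,\sqrt\zeta\}\le\mathsf{Bias}(\phi_{K;\nu})\le3(\zeta+\sqrt\zeta).$$
*The lower bound comes from overestimates. The upper bound also holds for $\mathbb E_p|\hat c-c^*|$.*

Two effects are at work. **First**, an inflated score on a high-ratio pair is penalized only when a negative lands on such a pair, which is rare. This gives the factor $M/\nu$. **Second**, a shift of all scores for one query $y$ is restrained only by the anchor, whose relative weight is $\nu/K$. This gives the factor $K/\nu$.

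For example, take $K=63$, $\nu=1$, $M=2^{10}$ and $\epsilon=1/2$. The MI is below 7 nats, while the worst-case bias exceeds 42 nats. The hard distribution and class depend on these parameters.

## 3 Optimal Plug-in Estimation Under a Variance Budget

Letting $\nu\to\infty$ removes the amplification in Theorem 2, but leads back to NWJ and its variance. We therefore compare objectives at equal variance. For a feature $\psi(x,y)$, let
$$G_\psi=\sum_{j=0}^K\partial_j\phi\bigl(c^*(x_0,y),\dots,c^*(x_K,y)\bigr)\,\psi(x_j,y)$$
be the stochastic gradient at the true critic in the direction $\psi$. We call $\phi$ *$V$-admissible* if it satisfies three conditions.

- **(A1) Consistency.** For every $p\in\mathcal P_M$, the critic $c^*$ minimizes $\mathcal L$.
- **(A2) Unit signal.** $\mathcal E_{\rm ind}(u,0)\ge\omega(u)$ for $0\le u\le1$.
- **(A3) Variance.** $\mathbb E[\operatorname{Var}(G_\psi\mid x_0,y)]\le V$ for every $p\in\mathcal P_M$ and $\|\psi\|_\infty\le1$.

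Condition (A2) prevents lowering the variance by rescaling $\phi$. Condition (A3) counts only the noise due to the negatives, so it follows from $\operatorname{Var}(G_\psi)\le V$. The objective need not be convex or come from a scoring rule.

For $1\le\nu\le K$, the objective $2\phi_{K;\nu}$ is 16-admissible. Indeed, Lemma 1 gives (A1) and (A2), and the gradient of $\phi_{K;\nu}$ satisfies $|G_\psi+\psi(x_0,y)|\le2$.

### 3.1 The Minimax Bias

For $L\ge1$, define $\phi_L(s)=\ell_+(s_0)+\frac1K\sum_{j=1}^K\ell_-(s_j)$, where
$$(\ell_+(s),\ \ell_-(s))=\begin{cases}(-s,\ \ e^s),&s\le\log L,\\[2pt] \bigl(2\sqrt L\,e^{-s/2}-2-\log L,\ \ 2\sqrt L\,e^{s/2}-L\bigr),&s>\log L.\end{cases}$$
This is a binary proper scoring rule whose negative term is averaged over $K$ samples. It is convex in the scores. Let
$$\Gamma(z)=\sup_{0<\pi<1}\ 4\pi\operatorname{arsinh}\Bigl(\frac z4\sqrt{\frac{1-\pi}{\pi}}\Bigr).$$
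Then $\Gamma(z)\sim z/2$ as $z\to0$, and $\Gamma(z)\sim4\log z$ as $z\to\infty$.

**Theorem 3.** *Let $V\ge1$, $\Lambda=M/(KV)\ge1$ and $z=\epsilon\Lambda^{1/4}$. Let $\mathsf{Bias}^*$ be the infimum of $\mathsf{Bias}(\phi)$ over $V$-admissible objectives. Then $\phi_{KV}$ is $V$-admissible, and*
$$\Gamma(z/2)\le\mathsf{Bias}^*\le\mathsf{Bias}(\phi_{KV})\le\Gamma(1.2z)+5\epsilon .$$
*As $\Lambda\to\infty$, both $\mathsf{Bias}^*$ and $\mathsf{Bias}(\phi_{KV})$ equal $(1+o(1))\Gamma(z)$, uniformly in $K$, $V$ and $\epsilon$.*

We draw two conclusions. **First**, for fixed $\epsilon$ and $V$, the minimax bias is $(1+o(1))\log(M/K)$. By (1), no admissible plug-in estimator then improves on plain InfoNCE to leading order in the worst case.

**Second**, plug-in estimation does help as $\epsilon\to0$. For fixed $V$ and $M\ge KV$, the optimal bias vanishes exactly when $\epsilon=o((K/M)^{1/4})$. InfoNCE-anchor requires $\epsilon=o((K/M)^{1/2})$ at $\nu=K$, and $\epsilon=o(M^{-1/2})$ at $\nu=1$. The optimal objective needs no knowledge of $M$ or $\epsilon$, and it does not couple the negatives.

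### 3.2 Extension to Convex Classes with a Learned Offset

The lower bounds above use classes of at most two critics. One might hope that convexity or a free additive constant removes them. Call a class a *linear head* if it has the form $\{\tilde c+\alpha\psi+\beta:\alpha,\beta\in\mathbb R\}$ with $\|\tilde c-c^*\|_\infty\le\epsilon$.

**Proposition 4.** *In each case below, there are $p\in\mathcal P_M$ and a linear head such that minimizers exist and every minimizer $\hat c$ satisfies the stated bound.*

*(a) For $\phi_{K;\nu}$ with $\zeta\ge e^2$,*
$$\hat I(\hat c)-I\ge\zeta/100-\log\zeta .$$

*(b) Let $V\ge1$, $\Lambda\ge256$ and $0<\delta\le\frac12$. For any $V$-admissible $\phi$ such that $\mathcal E_{\rm ind}(u,\beta)\ge\frac12\omega(\min\{1,|u|+|\beta|\})$ for all $u,\beta$,*
$$I-\hat I(\hat c)\ge4(1-\delta)^2\operatorname{arsinh}(\delta^{3/2}z/9)-\epsilon .$$

The extra condition in (b) says that the objective detects a wrong offset, and $\phi_{KV}$ satisfies it. With $\delta=1/\log z$, the bound is $(1-o(1))\Gamma(z)$ as $z\to\infty$.

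### 3.3 Extension to Separable Critics

A *separable critic of width $m$* has the form $c(x,y)=\mathbf f(x)^\top\mathbf g(y)$, with arbitrary maps $\mathbf f,\mathbf g$ into $\mathbb R^m$. We now fix this class and choose only the distribution adversarially.

**Theorem 5.** *Fix $K\ge1$, $\nu\ge1$ and $\delta>0$. There are $\tau>0$ and distributions $p_n$ with MI at most $\delta$, on pairs of length-$n$ strings over an alphabet of size $O(n)$, with the following property. Let $m_n\ge n^5$ and $\log m_n=o(\sqrt n)$. Let $c_n$ be any separable critic of width $m_n$ whose InfoNCE-anchor loss is within $\tau$ of the infimum at that width. Then $\hat I(c_n)\to\infty$.*

Here the density ratios are not bounded uniformly in $n$, and we do not assume $\epsilon$-accuracy. The divergence is caused by rare pairs that agree in many coordinates, so the theorem says nothing about clipped critics.

### 3.4 Discussion on Existing Results

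**Limits of variational bounds.** McAllester & Stratos (2020) bound high-confidence lower estimates of MI by the logarithm of the sample size. Song & Ermon (2020) prove exponential variance for particular tight bounds. Neither result concerns the population bias of a plug-in estimator. Theorem 3 gives a trade-off for every admissible training objective.

**Losses for density ratios.** Kanamori et al. (2010) show that Kullback–Leibler ratio matching is preferable to logistic regression under misspecification. Menon & Ong (2016) and Zellinger (2024) study how a loss weights different ratio values. Both pieces of $\phi_L$ are classical, and Letizia et al. (2024) use each for MI estimation. Our contribution is the minimax optimality of their combination. Our lower bound uses the change-of-measure inequality of Hammersley (1950) and Chapman & Robbins (1951).

**Misspecification.** The closest mechanism we know of is in Amortila et al. (2024), who show that least squares amplifies a supremum-norm approximation error under covariate shift. Our two-critic classes use the same idea. In our setting there is no external shift: the variance budget forces the mismatch between training and evaluation weights. Dai et al. (2026) study how the optimum of a fixed misspecified model depends on $K$ for ranking NCE.

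**Separable critics.** Li et al. (2026) give approximation guarantees in terms of the spectral decay of $c^*$. Theorem 5 instead concerns the estimate produced by the minimizer. Its proof adapts the reduction of Razborov (2003) from matrices to polynomials, and the square interpolation nodes of Špalek (2008).

## 4 Concluding Remarks

The anchor identifies the density ratio, but it can greatly amplify a small approximation error. We found the size of this amplification and the least amplification possible within a variance budget. These worst-case results do not contradict good performance on particular benchmarks. They also leave open procedures that recalibrate the critic after training, or that select it by means other than minimizing one loss.

## References

- Amortila, Cao, Krishnamurthy (2024). Mitigating covariate shift in misspecified regression with applications to reinforcement learning. *COLT*.
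- Chapman, Robbins (1951). Minimum variance estimation without regularity assumptions. *Ann. Math. Statist.*
- Dai, Li, Schuurmans (2026). Spectral ghost in representation learning. arXiv:2601.20154.
- Hammersley (1950). On estimating restricted parameters. *JRSS B*.
- Kanamori, Suzuki, Sugiyama (2010). Theoretical analysis of density ratio estimation. *IEICE Trans. Fundamentals*.
- Letizia, Novello, Tonello (2024). Mutual information estimation via $f$-divergence and data derangements. *NeurIPS*.
- Li, Zhang, Ying, Zhou (2026). Approximation in contrastive representation learning. arXiv:2610.15388.
- McAllester, Stratos (2020). Formal limitations on the measurement of mutual information. *AISTATS*.
- Menon, Ong (2016). Linking losses for density ratio and class-probability estimation. *ICML*.
- Nguyen, Wainwright, Jordan (2010). Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Trans. Inf. Theory*.
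- Poole, Ozair, van den Oord, Alemi, Tucker (2019). On variational bounds of mutual information. *ICML*.
- Razborov (2003). Quantum communication complexity of symmetric predicates. *Izv. Math.*
- Ryu, Yeddanapudi, Xu, Wornell (2025). Contrastive predictive coding done right for mutual information estimation. arXiv:2510.25983.
- Song, Ermon (2020). Understanding the limitations of variational mutual information estimators. *ICLR*.
- Špalek (2008). A dual polynomial for OR. arXiv:0803.4516.
- Tsai, Zhao, Yamada, Morency, Salakhutdinov (2020). Neural methods for point-wise dependency estimation. *NeurIPS*.
- van den Oord, Li, Vinyals (2018). Representation learning with contrastive predictive coding. arXiv:1807.03748.
- Zellinger (2024). Binary losses for density ratio estimation. arXiv:2407.01371.

## A Deferred Proofs

The function $\omega$ is even and convex. For $t\ge0$,
$$\frac{t^2}{2+t}\le\omega(t)\le\min\{t,\ t^2/2,\ \log\cosh t\}.$$
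In particular,
$$\omega(t)\le g\quad\text{implies}\quad t\le g+\sqrt{2g}.\tag{2}$$
We write $\gamma=e^\epsilon-1-\epsilon\le0.72\epsilon^2$.

### A.1 Proof of Lemma 1

Draw $y,x_1,\dots,x_K$ independently from the marginals. Put $r_j=r^*(x_j,y)$, $h_j=h(x_j,y)$ and $R=\sum_jr_j$. Changing measure for the positive and symmetrizing gives
$$\mathcal E(c)=\frac1K\,\mathbb E\Bigl[(\nu+R)\log\frac{\nu+\sum_jr_je^{h_j}}{\nu+R}-\sum_jr_jh_j\Bigr].\tag{3}$$
The upper bound follows from $\log v\le v-1$.

For the lower bound, concavity gives
$$\log\Bigl(\nu+\sum_jr_je^{h_j}\Bigr)\ge\sum_j\frac{r_j}R\log(\nu+Re^{h_j}).$$
Since $F_\theta(t)=\frac{1+\theta}{\theta}\log\frac{1+\theta e^t}{1+\theta}-t$, we obtain $\mathcal E(c)\ge\mathbb E[r_1F_{R/\nu}(h_1)]$.

The integral defining $F_\theta(t)$ shows that it is convex and decreasing in $\theta$, convex in $t$, and at least $\omega(t)/(1+\theta)$. Also $\mathbb E[R\mid x_1,y]=r_1+K-1$. Jensen's inequality now gives both lower bounds.

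For the last claim with $K=1$, the first bound gives $\mathcal E_{\rm ind}(u,\beta)\ge\frac12\mathbb E\,\omega(u\xi_1+\beta)\ge\frac12\omega(u)$. For $K\ge2$, take $r_j=1$ in (3) and apply concavity twice:
$$\mathcal E_{\rm ind}(u,\beta)\ge\mathbb E\log\frac1K\sum_je^{u\xi_j}\ge\mathbb E\log\frac{e^{u\xi_1}+e^{u\xi_2}}2=\frac12\log\cosh u\ge\frac12\omega(u).\qquad\square$$

### A.2 Proof of Theorem 2

**Upper bound.** We have $\mathcal E(\hat c)\le\mathcal E(\tilde c)\le\gamma$. Lemma 1 and Jensen's inequality give $\omega(\mathbb E_p|\hat c-c^*|)\le3\Theta\gamma\le2.16\zeta$. Now apply (2).

**The hard distributions.** Let $x=(v,\xi)$ and $y=(v',J)$. Under the product of the marginals these four variables are independent: $v,v'$ are uniform on $\mathbb R/\mathbb Z$, $\xi$ is a fair sign, and $J\sim\mathrm{Bern}(\pi)$.

For $0<a\le\frac12\le b<1$, put $\iota=\mathbf 1\{v-v'\in[0,a)\}$. Define $p_{\pi,a,b}$ by
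$$r^*=1\ \text{ if }J=0,\qquad r^*=\frac ba\,\iota+\frac{1-b}{1-a}\,(1-\iota)\ \text{ if }J=1.$$
This ratio preserves both marginals, and $p_{\pi,a,b}\in\mathcal P_M$ whenever $a\ge1/M$. Given a query with $J=1$, the indicator $\iota$ is $\mathrm{Bern}(b)$ for the positive and $\mathrm{Bern}(a)$ for each negative.

The true distribution will always have $a=1/M$. We compare two critics:

- $\tilde c$ equals $\epsilon\xi$ when $J=0$, and equals $c^*$ when $J=1$.
- $c'$ equals $c^*=0$ when $J=0$, and is distorted when $J=1$.

Let $\mathcal E_1$ be the excess loss of $c'$ conditional on $J=1$. For any objective,
$$\hat I(\tilde c)=I,\qquad\mathcal E(\tilde c)=(1-\pi)\,\mathcal E_{\rm ind}(\epsilon,0),\qquad\mathcal E(c')=\pi\,\mathcal E_1.\tag{4}$$

**Lower bound.** If $\Theta=1$, the bound $\mathsf{Bias}\ge\epsilon$ suffices. Otherwise, take $c'=c^*+\Delta\iota$ on $J=1$, with $\Delta>0$. Let $R\sim M\cdot\mathrm{Bin}(K,1/M)$. By (3) and the inequality $F_\theta(\Delta)\le\omega(\Delta)/\theta$,
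$$\lim_{b\to1}\mathcal E_1=\frac1K\mathbb E[R\,F_{R/\nu}(\Delta)]\le\frac\nu K\,\mathbb P(R>0)\,\omega(\Delta)\le\frac{\omega(\Delta)}\Theta.\tag{5}$$

Lemma 1 gives $\mathcal E_{\rm ind}(\epsilon,0)\ge\epsilon^2/6$. Hence $c'$ is the minimizer in $\{\tilde c,c'\}$ whenever $\pi\omega(\Delta)<(1-\pi)\zeta/6$ and $b$ is close to 1. It overestimates $I$ by $\pi b\Delta$.

Using $\omega(\Delta)\le\Delta$ and letting $\pi\to0$ gives the bound $\zeta/6$. Using $\omega(\Delta)\le\Delta^2/2$ and $\pi=\frac12$ gives $\sqrt{\zeta/12}\ge\sqrt\zeta/6$. $\square$

### A.3 Proof of Theorem 3

The following lemma shows that a small gradient variance forces the loss to be flat on high-ratio queries.

**Lemma 6.** *Let $\phi$ be $V$-admissible, and let $\Delta>0$ satisfy $Ke^\Delta/M\le\eta<\frac12$. For every $b$, there is a choice of $c'$ with*
$$\mathcal E_1\le\frac{8\sinh^2(\Delta/4)}{\sqrt{(1-2\eta)\Lambda}},$$
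*and these choices satisfy $\hat I(c')-I\to-\pi\Delta$ as $b\to1$.*

*Proof.* For $0\le u\le\Delta$, let $a_u=e^u/M\le\eta$. On $J=1$, define
$$c_u=\iota\log\frac b{a_u}+(1-\iota)\log\frac{1-b}{1-a_u},$$
where $\iota$ refers to the true arc of length $a_0=1/M$. Take $c'=c_\Delta$. The limit of $\hat I(c')-I$ is immediate.

We have $\|\partial_uc_u\|_\infty\le1$. The derivative of the sample loss along this path is a function $G_u(\iota_0,\dots,\iota_K)$ of the indicators alone. Under $p_{1,a_u,b}$, the same function of that distribution's indicators is a stochastic gradient at the true critic. There it has mean zero by (A1), and its expected variance given $\iota_0$ is at most $V$ by (A3).

The two laws of the indicators differ only in the negatives. Their $\chi^2$-divergence is
$$\chi^2\bigl(\mathrm{Bern}(a_0)^{\otimes K}\,\|\,\mathrm{Bern}(a_u)^{\otimes K}\bigr)=(1+\rho)^K-1,\qquad\rho=\frac{(a_u-a_0)^2}{a_u(1-a_u)}=\frac{4\sinh^2(u/2)}{M(1-a_u)}.$$
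Since $K\rho\le\eta/(1-\eta)<1$,
$$(1+\rho)^K-1\le\frac{K\rho}{1-K\rho}\le\frac{4K\sinh^2(u/2)}{M(1-2\eta)}.$$

Apply Cauchy–Schwarz conditionally on $\iota_0$, and then average over $\iota_0$. Under the true distribution this gives
$$|\mathbb E\,G_u|\le\frac{2\sinh(u/2)}{\sqrt{(1-2\eta)\Lambda}}.$$
Integrating over $u\in[0,\Delta]$ proves the claim. $\square$

**Properties of $\Gamma$.** The expression in the supremum equals $4\pi\operatorname{arsinh}(k/\pi)$ with $k=\frac z4\sqrt{\pi(1-\pi)}$. For fixed $k$ it increases in $\pi$, and $k$ is unchanged by $\pi\mapsto1-\pi$. We may therefore restrict to $\pi\ge\frac12$. It follows that
$$2\operatorname{arsinh}(z/4)\le\Gamma(z)\le\min\{z/2,\ 4\operatorname{arsinh}(z/4)\}.$$
These bounds, together with choices of $\pi$ close to 1, give the two stated asymptotics. By concavity of $\operatorname{arsinh}$, the ratio $\Gamma(tz)/\Gamma(z)$ lies between $1$ and $t$.

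**Lower bound.** If $\Lambda<256$, then $\Gamma(z/2)\le\epsilon\le\mathsf{Bias}(\phi)$. Otherwise, put
$$\eta=(\Lambda^{-1/4}+\epsilon/2)^4\le\tfrac{81}{256},\qquad z_-=\sqrt{2\omega(\epsilon)}\,\bigl((1-2\eta)\Lambda\bigr)^{1/4}\in[z/2,\ z].$$
If $\sinh(\Delta/4)\le z/4$, then $e^{\Delta/4}\le1+z/2$. Since $V\ge1$, this gives $Ke^\Delta/M\le e^\Delta/\Lambda\le\eta$, so Lemma 6 applies.

Fix $\pi\in[\frac12,1)$ and $0<z'<z_-$, and choose $\Delta$ by $\sinh(\Delta/4)=\frac{z'}4\sqrt{(1-\pi)/\pi}$. Then (4), Lemma 6 and (A2) give
$$\mathcal E(c')<(1-\pi)\,\omega(\epsilon)\le\mathcal E(\tilde c).$$
Thus $c'$ is the minimizer in $\{\tilde c,c'\}$. Let $b\to1$ and $z'\to z_-$, and optimize over $\pi$. This yields $\mathsf{Bias}(\phi)\ge\Gamma(z_-)$.

**Admissibility of $\phi_{KV}$.** Let $w(r)=\min\{1,\sqrt{KV/r}\}$. Then $\ell_+'(s)=-w(e^s)$ and $\ell_-'(s)=e^sw(e^s)$, so
$$\mathcal E(c^*+h)=\mathbb E_p[\Phi(h)],\qquad\Phi(t)=\int_0^t(e^s-1)\,w(r^*e^s)\,ds .$$
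Put $W=w(r^*)\in[\Lambda^{-1/2},1]$. For $s\ge0$ we have $We^{-s/2}\le w(r^*e^s)\le W$ and $w(r^*e^{-s})=\min\{1,We^{s/2}\}$. Therefore
$$(1-e^{-s})\min\{1,We^{s/2}\}\le|\Phi'(\pm s)|\le W(e^s-1).\tag{6}$$

Condition (A1) holds because $\Phi\ge0$. When $r^*=1$, (6) gives $\Phi\ge\omega$. This proves (A2) and the extra condition of Proposition 4(b). Finally, the quantity in (A3) is at most $\frac1K\mathbb E_{p(x)p(y)}[(r^*W)^2]\le V$.

**Upper bound.** Split $|\hat c-c^*|=h_1+h_2$, where $h_1=\min\{|\hat c-c^*|,\ 2\log(1/W)\}$. Integrating (6) and using $\mathcal E(\hat c)\le\mathcal E(\tilde c)$ gives
$$\mathbb E_p[8W\sinh^2(h_1/4)]+\mathbb E_p[\omega(h_2)]\le\gamma\,\mathbb E_p[W].\tag{7}$$
By Jensen's inequality and (2), $\mathbb E_p[h_2]\le\gamma+\sqrt{2\gamma}$.

To bound $h_1$, introduce a random bit $B$ such that $W'=B\Lambda^{-1/2}+1-B$ has conditional mean $W$ given $(x,y)$. Then (7) also holds with $W'$ in place of $W$. Let $\pi=\mathbb P(B=1)$ and $\Delta_i=\mathbb E[h_1\mid B=i]$, omitting terms of probability zero. Jensen's inequality gives
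$$8\pi\Lambda^{-1/2}\sinh^2(\Delta_1/4)+8(1-\pi)\sinh^2(\Delta_0/4)\le\gamma\,(\pi\Lambda^{-1/2}+1-\pi).$$
With $z_+=\sqrt{2\gamma}\,\Lambda^{1/4}\le1.2z$, this implies
$$(1-\pi)\Delta_0\le\sqrt{2\gamma},\qquad\sinh(\Delta_1/4)\le\frac{\sqrt{2\gamma}}4+\frac{z_+}4\sqrt{\frac{1-\pi}\pi}.$$
Since $\operatorname{arsinh}$ is subadditive, $\pi\Delta_1\le\sqrt{2\gamma}+\Gamma(z_+)$. Altogether,
$$\mathbb E_p|\hat c-c^*|\le\Gamma(z_+)+3\sqrt{2\gamma}+\gamma\le\Gamma(z_+)+5\epsilon .$$

**Asymptotics.** Along any sequence with $\Lambda\to\infty$, we may pass to a subsequence on which $\epsilon$ converges. If the limit is zero, then $z_\pm/z\to1$ and $\epsilon/\Gamma(z)\to0$. If it is positive, then $z\to\infty$ and $\Gamma(z_\pm)\sim4\log z$. In both cases the two bounds are $(1+o(1))\Gamma(z)$. $\square$

### A.4 Proof of Proposition 4

Use the linear head $c_{\alpha,\beta}=\tilde c+\alpha(c'-\tilde c)+\beta$. By (4),
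$$\hat I(c_{\alpha,\beta})-I=\alpha\,(\hat I(c')-I)+\beta .$$
The excess loss conditional on $J=1$ is nonnegative. Hence any member whose loss is at most that of $c'$ satisfies
$$(1-\pi)\,\mathcal E_{\rm ind}\bigl((1-\alpha)\epsilon,\beta\bigr)\le\pi\mathcal E_1.\tag{8}$$
In both parts, (8) confines $(\alpha,\beta)$ to a bounded set, so minimizers exist.

**(a)** Take $c'$ from Section A.2, with $\pi=\frac12$ and $\Delta=\zeta/20$. By (5), we can choose $b\ge\frac45$ with $\mathcal E_1<\epsilon^2/20$. Lemma 1, Jensen's inequality and (8) give
$$\omega((1-\alpha)\epsilon)<\epsilon^2/10\le\omega(\epsilon/2),\qquad F_\Theta(\beta)\le F_{K/\nu}(\beta)<\epsilon^2/20 .$$
The first inequality forces $\alpha>\frac12$. The second forces $\beta>-\log\zeta$, because otherwise
$$F_\Theta(\beta)\ge\int_{\log\zeta-1}^{\log\zeta}\frac{1-e^{-s}}{1+\Theta e^{-s}}\,ds\ge\frac{1-1/e}{1+e/\epsilon^2}>\frac{\epsilon^2}{20}.$$
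The overestimate is therefore $\frac12\alpha b\Delta+\beta\ge\zeta/100-\log\zeta$.

**(b)** Take $c'$ from Lemma 6, with $\pi=1-\delta$, $\sinh(\Delta/4)=\delta^{3/2}z/9$ and $\eta=81/256$. Then
$$\mathcal E_1<\delta^3\epsilon^2/5\le\tfrac\delta2\,\omega(\delta\epsilon).$$
By (8), $|1-\alpha|\epsilon+|\beta|<\delta\epsilon$. For $b$ close enough to 1, the underestimate is thus at least $(1-\delta)^2\Delta-\epsilon$. $\square$

### A.5 Proof of Theorem 5

**Step 1: the distribution.** Let $\lambda>0$ be small, with $1/\lambda$ an integer, and let $N=n/\lambda$. For $x,y\in\mathbb Z_N^n$, let $T$ be the number of coordinates in which they agree. For independent uniform strings, $T$ has law $Q=\mathrm{Bin}(n,\lambda/n)$.

For $n\ge4$, let $H$ be the probability law on the squares in $[4,n]$ with $H(t)\propto t^{-7/4}$. Its normalizing sum is less than 1, so $H(t)\ge t^{-7/4}$ on its support. Define
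$$P(t)=Q(t)\,e^{c^\circ(t)}+\lambda^3H(t),\qquad c^\circ(t)=\kappa+\mathbf 1\{t=2\},$$
where $\kappa\in[-1,0]$ makes $P$ a probability law.

Let $p_n$ draw $T\sim P$ and then a uniform pair with $T$ agreements. Its marginals are uniform, and $c^*=\log(P(T)/Q(T))\ge c^\circ\ge-1$. Also $c^*=c^\circ$ when $T\le2$.

Since $Q(t)\ge(1-\lambda)(\lambda/t)^t$, we have $D(H\|Q)=O(\log\frac1\lambda)$ uniformly in $n$. With $P^\circ=Qe^{c^\circ}/(1-\lambda^3)\ge Q/e$, convexity of the KL divergence gives
$$\mathbb E_p[c^*-c^\circ]\le\lambda^3D(H\|P^\circ)-\log(1-\lambda^3)=O(\lambda^3\log\tfrac1\lambda).\tag{9}$$
As $\mathbb E_p[c^\circ]\le P(2)$, the MI is $O(\lambda^2)$.

**Step 2: near-minimizers fit $T\le2$.** Lemma 1 and (9) give $\mathcal E(c^\circ)=O(\lambda^3\log\frac1\lambda)$.

The critic $\bar c=\kappa+\binom T2$ is separable of width $1+\binom n2N^2$, which is at most $n^5$ for large $n$. It satisfies $0\le\bar c-c^\circ\le3\binom T3$. The objective decreases in the positive score, and its derivative in each negative score is at most $1+\nu/K$. Hence
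$$\mathcal L(\bar c)-\mathcal L(c^\circ)\le(K+\nu)\lambda^3/2 .$$

Set $\tau=\lambda^3$. Then $\mathcal E(c_n)=O(\lambda^3\log\frac1\lambda)$, with a constant depending only on $K$ and $\nu$. For $t\le2$ we have $P(t)=\Omega(\lambda^2)$ and $r^*\le e$. By Lemma 1 and Jensen's inequality, we can therefore fix $\lambda$ so small that the MI is at most $\delta$ and, for large $n$,
$$\mathbb E\bigl[|c_n-c^*|\bigm|T=t\bigr]\le\tfrac1{50},\qquad t=0,1,2.\tag{10}$$
From now on, constants may depend on $\lambda$.

**Step 3: trimming.** Suppose that $\hat I(c_n)$ is bounded above along a subsequence. Since $\phi_{K;\nu}(s)\ge\max\{-s_0,0\}$ and $\mathcal L(c_n)=O(1)$, we get $\mathbb E_p|c_n|=O(1)$. Since $r^*\ge1/e$, the same holds under the uniform distribution on pairs.

The functions $c_n(\cdot,y)$ span a space of dimension at most $m=m_n$, which we equip with the $L^1$ norm of the uniform measure. By Auerbach's lemma, it has a basis of unit vectors $f_i$ whose coordinate functionals have norm one. Thus
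$$|c_n(x,y)|\le\|c_n(\cdot,y)\|_1\sum_i|f_i(x)|.$$
By Markov's inequality, setting at most 1% of the rows and 1% of the columns to zero leaves a critic $c^\flat$ of rank at most $m$ with $\|c^\flat\|_\infty=O(m)$.

Put $g(t)=\mathbb E[c^\flat\mid T=t]$. Both marginals are uniform given $T=t$, and $|c^*(t)|\le1$ for $t\le2$. So (10) gives $|g(t)-c^*(t)|\le\frac1{25}$ for $t\le2$. Consequently,
$$g(0)-2g(1)+g(2)\ge\tfrac{21}{25},\qquad\sum_tP(t)|g(t)|=O(1).\tag{11}$$

**Step 4: $g$ is nearly a polynomial.** Expand $c^\flat$ in the characters $\chi$ of $\mathbb Z_N^n$. By translation invariance,
$$g(t)=\sum_\chi d_\chi\,\mathbb E[\chi(x-y)\mid T=t],$$
where $d_\chi$ are the diagonal coefficients of $c^\flat$ in this orthonormal basis. Their absolute sum is at most the nuclear norm of $c^\flat$ as an operator on $L^2$. This is at most $\sqrt m\,\|c^\flat\|_\infty=O(m^{3/2})$.

Suppose $\chi$ has $k$ nontrivial coordinates, and let $U$ be a uniform $t$-subset of $[n]$. Then
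$$\mathbb E[\chi(x-y)\mid T=t]=\mathbb E\prod_{i=1}^k\frac{N\mathbf 1\{i\in U\}-1}{N-1}.$$
Any $j$ given coordinates lie in $U$ with probability $\binom tj/\binom nj\le(t/n)^j$. The expectation above is therefore a polynomial in $t$ of degree at most $k$. Its absolute value is at most $(\frac tn+\frac1{N-1})^k$, which is at most $2^{-k}$ for $t\le n/4$.

Choose integers $d=o(\sqrt n)$ with $\log m=o(d)$. On the integers in $[0,n/4]$, the function $g$ is then uniformly within $O(m^{3/2}2^{-d})=o(1)$ of a polynomial of degree at most $d$.

**Step 5: interpolation.** Let $S$ be the largest perfect square not exceeding $n/(4d^2)$, so that $S\to\infty$. Put $u_j=Sj^2$ for $1\le j\le d$, and define
$$\Pi(t)=t(t-1)(t-2)\prod_{j=1}^d(1-t/u_j).$$
By Lagrange interpolation, $\sum_{u:\,\Pi(u)=0}f(u)/\Pi'(u)=0$ for every polynomial $f$ of degree at most $d+1$.

As $S\to\infty$, the derivatives $\Pi'(0),\Pi'(1),\Pi'(2)$ tend to $2,-1,2$. At the other roots,
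$$|\Pi'(u_j)|=(u_j-1)(u_j-2)\,\frac{(d-j)!\,(d+j)!}{2\,(d!)^2}\ge\frac{u_j^2}8 .$$
The weights $1/|\Pi'(u)|$ thus have a bounded sum, so by Step 4 the identity holds for $g$ up to $o(1)$.

Each $u_j$ is a square in $[4,n]$, so $P(u_j)\ge\lambda^3u_j^{-7/4}$. We conclude that
$$\tfrac12|g(0)-2g(1)+g(2)|\le8\sum_j\frac{|g(u_j)|}{u_j^2}+o(1)\le\frac{8}{\lambda^3S^{1/4}}\sum_tP(t)|g(t)|+o(1)=o(1).$$
This contradicts (11). Hence $\hat I(c_n)\to\infty$. $\square$
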